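\documentclass[12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Net\mbox{-}Reg}(T)}
\newcommand{\CCV}{\mathrm{Net\mbox{-}CCV}(T)}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\begin{document}
\title{\textbf{Metric Entropy Determines the Minimax Regret of Distributed Constrained Online Nonconvex Optimization with Compressed Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

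\begin{abstract}
This paper studies distributed online optimization with nonconvex losses and time-varying constraints when each agent broadcasts $b$ bits per iteration over a time-varying directed graph. Regret is measured in function value against the best feasible decision. Let $\cF$ be any class of bounded Lipschitz losses, not all constant, that is closed under convex combinations and sign changes. We prove that the minimax regret over $T$ iterations is $\sqrt T+\sum_{t\le T}\varepsilon_{bt}(\cF)$ up to logarithmic factors, where $\varepsilon_k(\cF)$ is the best uniform accuracy with which $k$ bits describe a member of $\cF$. Thus compression costs as much as transmitting one fixed function. For smooth losses in dimension $p$, the rate is $\sqrt T+T(bT)^{-2/p}$, so one bit per iteration matches perfect communication if and only if $p\le4$. For smooth nonconvex constraints, the minimax cumulative constraint violation is $1+T(bT)^{-2/p}$ up to logarithmic factors, and one algorithm attains both rates. For smooth losses and convex constraints, the optimal regret is attained with polylogarithmic violation, without Slater's condition. A localization example illustrates the results.
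\end{abstract}

\section{Introduction}
In distributed online optimization, agents repeatedly choose decisions whose cost and feasibility depend on data held by the other agents. A basic question is how much they must communicate. For convex losses, the answer is well developed. The authors of \cite{Tu} obtain $\cO(\sqrt T)$ regret with compressed messages, and the authors of \cite{Yang1,Yang2} determine its dependence on the compression factor and the spectral gap. For time-varying convex constraints, the authors of \cite{Yi} combine $\cO(\sqrt T)$ regret with $\cO(T^{3/4})$ cumulative constraint violation, and the authors of \cite{Pan} reduce the violation to $\cO(\sqrt T)$ using additional communication. For a single learner, see \cite{SV1,SV2,VS,Bala}.

For nonconvex losses, the authors of \cite{Lu} introduce a first-order regret, built from the inner products $\langle\nabla f_t(x_{i,t}),x_{i,t}-x\rangle$. The authors of \cite{Zhang}, which is the starting point of this work, add time-varying convex constraints and compression. For smooth losses they obtain $\cO(\sqrt T)$ first-order regret and $\cO(T^{3/4})$ violation, which improves to $\cO(\sqrt T)$ under Slater's condition. These bounds suggest that neither nonconvexity nor compression has a price. However, first-order regret does not control the loss incurred: it vanishes if the agents remain at an interior maximizer of a fixed loss. Moreover, the compressor model of \cite{Zhang} limits the error of a message and not its length.

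A single learner can achieve regret of order $\sqrt T$ in function value, up to logarithmic factors, for nonconvex Lipschitz losses \cite{Krichene,Suggala}. With limited communication, the closest results we know concern the distributed experts problem. The protocols of \cite{Jia,WZ} give $\tO(\sqrt{NT/b})$ regret for $N$ experts with about $b\le N$ words per iteration, and \cite{Jia} proves a matching lower bound for agents with limited memory. Applied to a grid with fixed $b$, these protocols give regret $\tO(T^{(p+1)/(p+2)})$ for Lipschitz losses in dimension $p$. This exceeds $\sqrt T$ polynomially in every dimension.

This paper determines the price of compression for regret in function value. As in \cite{TL}, we count bits and leave local computation unrestricted. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm1} gives an algorithm with regret $\tO(\sqrt T+\Gamma_T(\cF))$. Here $\Gamma_T(\cF)$ is the sum over $t\le T$ of the error with which $bt$ bits describe \emph{one} function of the loss class $\cF$. The agents observe new functions at every iteration, but they pay for transmitting only one. The violation obeys a similar bound without the term $\sqrt T$.

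\item Theorem~\ref{thm2} gives a matching regret lower bound for \emph{every} class closed under convex combinations and sign changes, and for every algorithm. For H\"older smoothness $\nu$, the minimax regret is therefore $\tilde\Theta(\sqrt T+T(bT)^{-\nu/p})$, with a phase transition at $p=2\nu$. We also obtain the minimax violation for Lipschitz and for smooth nonconvex constraints. To our knowledge, no such characterization was previously available.

\item Theorem~\ref{thm3} treats convex constraints, as in \cite{Zhang}. The violation becomes polylogarithmic without Slater's condition, at an additional regret of order $T(bT)^{-2/(p-1)}$. Theorem~\ref{thm4} shows that this term is necessary. It also shows that the lower bounds for smooth problems persist when the cumulative loss has a unique stationary point, and when Slater's condition holds.
\end{itemize}

Section~II states the problem. Section~III describes the algorithm and states the upper and lower bounds. Section~IV applies them to localization, and Section~V concludes. The proofs are in the Appendix.

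\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, and $[\cdot]_+$ for the componentwise positive part. For a distribution $\mu$, $\langle\mu,f\rangle$ is the mean of $f$. The positive constants $c,C$ and those in $\cO(\cdot)$ depend only on the parameters $n,B,p$ defined below and on smoothness exponents. They never depend on $b$ or $T$. The symbols $\tO$ and $\tilde\Theta$ also hide powers of $\log T$.

\section{Problem Formulation}
There are $n\ge2$ agents and $T\ge2$ iterations. At iteration $t$, agent $i$ chooses $x_{i,t}\in\X$. It then learns its own loss $f_{i,t}:\X\to\mathbb R$ and its own constraint $g_{i,t}:\X\to\mathbb R$. Finally, it broadcasts one word in $\{0,1\}^b$, $b\ge1$, to its out-neighbors in a directed graph $\mathcal G_t=([n],\mathcal E_t)$. The sequences of functions are arbitrary but fixed in advance. The agents may randomize, and they know their own indices, the parameters $n,B,T$, and the function classes.

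Let $f_t=\frac1n\sum_if_{i,t}$ and $g_t=(g_{1,t},\dots,g_{n,t})$, and let $\mathcal X_T$ be the set of $x\in\X$ with $g_{i,t}(x)\le0$ for all $i$ and $t$. The network regret and the network cumulative constraint violation are
\begin{align}
\Reg&=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\min_{x\in\mathcal X_T}\sum_{t=1}^Tf_t(x),\label{reg}\\
\CCV&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.\label{ccv}
\end{align}
The metric \eqref{ccv} is that of \cite{Zhang}, while \eqref{reg} replaces its first-order regret. Let $\cL$ be the set of $1$-Lipschitz functions from $\X$ to $[-1,1]$. A \emph{class} of functions is convex if it is closed under convex combinations, and symmetric if it is closed under $f\mapsto-f$. Its members need not be convex functions.

\begin{assumption}
The set $\X\subseteq[0,1]^p$ is compact, and $\mathcal X_T\neq\emptyset$.
\end{assumption}
\begin{assumption}
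The losses belong to a convex class $\cF\subseteq\cL$, and the constraints belong to a class $\cH\subseteq\cL$.
\end{assumption}
\begin{assumption}
The union of any $B$ consecutive graphs $\mathcal G_t$ is strongly connected.
\end{assumption}

Let $\cH_+$ be the convex hull of $\{[g]_+:g\in\cH\}$. An agent with several constraints can be accommodated by averaging their positive parts in Theorem~\ref{thm1}, or by taking their maximum in Theorem~\ref{thm3}.

The entropy number $\varepsilon_k(\cF)$ is the infimum of the radii $r$ such that $\cF$ is covered by $2^k$ balls of radius $r$ in the supremum norm. Our bounds are expressed through
\begin{equation}
\Gamma_T(\cF)=\sum_{t=1}^T\varepsilon_{bt}(\cF).
\end{equation}

For $\X=[0,1]^p$ and $\nu\ge1$, let $\cC^\nu$ consist of the functions in $\cL$ whose derivatives up to order $\lceil\nu\rceil-1$ have norm at most $1$, and whose derivative of that order is H\"older with exponent $\nu-\lceil\nu\rceil+1$ and constant $1$. Thus $\cC^1=\cL$, and $\cC^2$ is the normalized class of smooth losses used in \cite{Zhang}. It is classical that $\varepsilon_k(\cC^\nu)=\Theta(k^{-\nu/p})$ \cite{KT}.

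\section{Distributed Online Sampling Algorithm with\\ Compressed Communication}
\subsection{Algorithm Description}
The agents maintain a coarse and outdated common description of the cumulative loss. They use it only to propose candidates. Evaluating the true cumulative loss at a few candidates then lets them sample exactly from an up-to-date exponential-weights distribution.

\emph{Grid.} Fix a set $\Y\subseteq\X$ of $N=\cO(T^{2p})$ points such that every point of $\X$ is within $T^{-2}$ of $\Y$. Put $q=\lceil\ln(2NT)\rceil=\Theta(\log T)$.

\emph{Announcements.} A \emph{slot} consists of $(n-1)B$ iterations. Each agent starts the slot with a word and repeatedly broadcasts the bitwise OR of this word and all words heard in the slot. By Assumption~3, a bit equal to $1$ reaches a new agent every $B$ iterations until all agents have it. Hence a designated agent can \emph{announce} $b$ bits to everyone in one slot, if the others start with zeros. No mixing weights, sender identities, or knowledge of the neighbors are needed.

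\emph{Stages.} Time is divided into blocks of $L$ iterations. A \emph{stage} is a preparation block followed by a play block. As is usual for delayed feedback \cite{WO}, we run two independent copies of the algorithm, shifted by one block, so that one communicates while the other plays. Each copy has $K=\lfloor(T/L-1)/2\rfloor$ stages. Decisions in the remaining iterations, at most $3L$ of them, are arbitrary. We may assume $K\ge1$, since otherwise the upper bounds below are trivial. We now describe one copy.

Let $\ell_{i,k}$ and $v_{i,k}$ be the averages of $f_{i,t}$ and $[g_{i,t}]_+$ over the play block of stage $k$, rounded toward zero to multiples of $1/T$. Define
\[
\ell_k=\frac1n\sum_i\ell_{i,k},\qquad v_k=\frac1n\sum_iv_{i,k},\qquad F_k=\sum_{s<k}\ell_s,\qquad V_k=\sum_{s<k}v_s.
\]

\emph{Descriptions.} For $j\ge0$ and $u\ge1$, consider the dyadic interval of stages $((u-1)2^j,u2^j]$. The unrounded average of the losses of agent $i$ over its play blocks belongs to $\cF$. The agent encodes this average with $b2^j$ bits and uniform error at most $2\varepsilon_{b2^j}(\cF)$. It announces $b$ of these bits in each of the next $2^j$ stages. The averages of $[g_{i,t}]_+$ are treated in the same way, using $\cH_+$. Lemma~\ref{lem:track} shows that in stage $k$ all agents can form the same estimates $\hat F_k,\hat V_k$, with
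\begin{equation}\label{track}
\|\hat F_k-F_k\|_\infty\le\Delta_f:=1+8\Gamma_T(\cF),\qquad
\|\hat V_k-V_k\|_\infty\le\Delta_g:=1+8\Gamma_T(\cH_+).
\end{equation}

\emph{Weights.} Stages are grouped into epochs. Let $k_0$ be the first stage of the current epoch, $\alpha_k$ the current stepsize, and $\gamma$ a penalty parameter. Put
\[
U_k=\alpha_k(F_k-F_{k_0})+\gamma(V_k-V_{k_0}),\qquad z_k=1-e^{-\gamma v_k},
\]
and define $\hat U_k$ by the same formula from the estimates. The target distribution on $\Y$ is
\begin{equation}\label{target}
\mu_k(x)\ \propto\ \prod_{s=k_0}^{k-1}e^{-\alpha_k\ell_s(x)}\big(1-z_s(x)\big),
\end{equation}
that is, $\mu_k\propto e^{-U_k}$. When enough violation has accumulated, a new epoch starts with half the stepsize. This is a restarted form of the exponentially growing penalty of \cite{SV1,SV2}.

Algorithm~1 lists the steps. Its preparation needs $\cO(\log^2T)$ slots, and we choose $L=\cO(\log^2T)$ accordingly.

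\begin{algorithm}[!t]
\caption{Distributed Online Sampling with Compressed Communication (one copy)}
\begin{algorithmic}
\STATE \textbf{Input:} stepsize $\alpha$ and penalty parameter $\gamma$.
\STATE \textbf{Initialize:} $\alpha_0=\alpha$, $k_0=1$, $Z=0$.
\FOR{$k=1,\dots,K$}
\STATE If $k>1$, each agent announces $v_{i,k-1}(x_{k-1})$, and all add $z_{k-1}(x_{k-1})$ to $Z$.
\STATE If $Z\ge14q$, set $\alpha_k=\alpha_{k-1}/2$, $k_0=k$, $Z=0$. Otherwise set $\alpha_k=\alpha_{k-1}$.
\STATE Announce the next $b$ bits of each pending description, and form $\hat U_k$.
\FOR{$15q$ independent trials}
\STATE Agent $1$ draws $x\in\Y$ with probability proportional to $e^{-\hat U_k(x)}$ and announces it.
\STATE Each agent $i$ announces $\sum_{s=k_0}^{k-1}\ell_{i,s}(x)$ and $\sum_{s=k_0}^{k-1}v_{i,s}(x)$.
\STATE Agent $1$ accepts $x$ with probability $e^{\hat U_k(x)-U_k(x)-1}$ and announces the outcome.
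\ENDFOR
\STATE Let $x_k$ be the first accepted point, or the last candidate if none was accepted.
\STATE All agents select $x_{i,t}=x_k$ throughout the play block.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
We first bound the performance of Algorithm~1 for arbitrary classes.

\begin{theorem}\label{thm1}
Under Assumptions 1--3, Algorithm~1 with $1/\alpha=\max\{\sqrt K,4\Delta_f\}$ and $1/\gamma=4\Delta_g$ satisfies
\begin{align}
\E[\Reg]&=\cO\big(\sqrt T\log^2T+\Gamma_T(\cF)\log^3T\big),\\
\E[\CCV]&=\cO\big((1+\Gamma_T(\cH_+))\log^4T\big).
\end{align}
\end{theorem}

All lower bounds below apply to every algorithm with $b$-bit broadcasts. They hold even if the graph is complete and the agents share random bits.

\begin{theorem}\label{thm2}
Let $\X\subseteq[0,1]^p$ be compact, and fix any algorithm.

(i) If $\cF\subseteq\cL$ is convex and symmetric, then some problem with losses in $\cF$ and zero constraints has
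\begin{equation}\label{lowF}
\E[\Reg]\ge c\,\Gamma_T(\cF)/\log^6T-1.
\end{equation}
For each $f\in\cF$, some such problem has $\E[\Reg]\ge(\max f-\min f)\sqrt{T/8}$.

(ii) If $\cH\subseteq\cL$ is convex and symmetric and contains the constant $1$, then some feasible problem with zero losses and constraints in $\cH$ has
\begin{equation}\label{lowH}
\E[\CCV]\ge c\,\Gamma_T(\cH)/\log^6T-1.
\end{equation}
\end{theorem}

\begin{remark}
For every fixed convex symmetric class $\cF$ that contains a nonconstant function, Theorems~\ref{thm1} and~\ref{thm2} show that the minimax regret is
\[
\tilde\Theta\big(\sqrt T+\Gamma_T(\cF)\big).
\]
The first term is the cost of not knowing the future, and the second is the cost of compression. The problems used for \eqref{lowF} have one fixed loss per agent for an initial period and zero losses afterwards. Thus arbitrary variation in time does not increase the cost of compression, up to logarithmic factors.
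\end{remark}

\begin{remark}
Theorem~\ref{thm2} does not assume that $\cF$ contains localized functions. Large entropy allows us to prescribe function values on a large finite set, but the minimizer may lie outside that set and be easy to find. The proof overcomes this with random signs and hypercontractivity, which make the functions of two agents nearly cancel at all points simultaneously. Random signs play a related role in the lower bounds for sketching norms in \cite{AKR}.
\end{remark}

\begin{corollary}\label{cor}
Let $\X=[0,1]^p$, $\cF=\cC^\nu$ with $\nu\ge1$, and $\cH=\cC^\kappa$ with $\kappa\in\{1,2\}$. The minimax expected regret and the minimax expected violation are, respectively,
\[
\tilde\Theta\big(\sqrt T+T(bT)^{-\nu/p}\big)\qquad\text{and}\qquad\tilde\Theta\big(1+T(bT)^{-\kappa/p}\big).
\]
Algorithm~1 attains both simultaneously.
\end{corollary}

\begin{remark}
One bit per iteration gives $\tO(\sqrt T)$ regret if and only if $p\le2\nu$. For $p>2\nu$, this regret requires, and is attained with, $b=\tilde\Theta(T^{p/(2\nu)-1})$ bits per iteration. For Lipschitz losses and fixed $b$, the exponent $(p+1)/(p+2)$ obtained from \cite{Jia,WZ} is replaced by the optimal exponent $\max\{1/2,1-1/p\}$. The protocols of \cite{Jia} also handle adversaries that react to past decisions, which we do not consider.
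\end{remark}

We next turn to convex constraints. Put $\Psi_T=T(bT)^{-2/(p-1)}$ for $p\ge2$, and $\Psi_T=0$ for $p=1$.

\begin{theorem}\label{thm3}
Under Assumptions 1--3, suppose that $\X$ and all functions $g_{i,t}$ are convex. Then the variant of Algorithm~1 given in Appendix~D satisfies
\begin{equation}
\E[\Reg]=\tO\big(\sqrt T+\Gamma_T(\cF)+\Psi_T\big),\qquad\E[\CCV]=\tO(1).
\end{equation}
\end{theorem}

\begin{remark}
For smooth losses and convex constraints on the cube, Theorem~\ref{thm3} gives the optimal regret $\tO(\sqrt T+T(bT)^{-2/p})$ with polylogarithmic violation. The violation bounds of \cite{Zhang} at $\cO(\sqrt T)$ first-order regret are $\cO(T^{3/4})$, or $\cO(\sqrt T)$ under Slater's condition. On the other hand, \cite{Zhang} uses one gradient step per iteration, whereas our agents store their past functions and compute over a grid.
\end{remark}

The last theorem shows that two natural relaxations do not remove the cost of compression, and that $\Psi_T$ is needed. Slater's condition means here that some $x\in\X$ satisfies $g_{i,t}(x)\le-c$ for all $i,t$.

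\begin{theorem}\label{thm4}
Let $\X=[0,1]^p$, and fix any algorithm.

(i) There is a problem with losses in $\cC^2$ and zero constraints such that $\sum_tf_t$ is a strongly convex quadratic and $\E[\Reg]\ge cT(bT)^{-2/p}$.

(ii) There is a time-invariant problem with a linear loss and constraints in $\cC^2$ satisfying Slater's condition such that $\E[\Reg]\ge T/8$ or $\E[\CCV]\ge cT(bT)^{-2/p}$.

(iii) If $p\ge2$, there is a time-invariant problem with a known quadratic loss and convex constraints in $\cL$ satisfying Slater's condition such that $\E[\Reg+\sqrt p\,\CCV]\ge c\Psi_T$.
\end{theorem}

\begin{remark}
First-order regret is motivated in \cite{Zhang} by a benchmark that is a stationary point of the cumulative loss. In part (i), there is only one such point. Hence, for smooth losses, the cost of compression remains even if the agents only have to match the value of the \emph{worst} stationary point.
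\end{remark}

\section{Localization Example}
We apply the results analytically to the localization problem simulated in \cite{Zhang}. A sensor at position $S_i$ measures a squared range $D_{i,t}$, has the loss $\frac14(\|S_i-x\|^2-D_{i,t})^2$, and imposes linear constraints. After scaling, the losses lie in a bounded set of polynomials of degree at most four. This set is finite-dimensional, so its entropy numbers decay geometrically and $\Gamma_T=\cO(1)$. Also, $\Psi_T\le\sqrt T$ for $p\le5$. By Theorem~\ref{thm3}, one bit per sensor per iteration gives $\tO(\sqrt T)$ regret against the globally best feasible position and polylogarithmic violation, both in the plane and in space.

Now suppose that each sensor has its own propagation model, of which the others know only that the resulting loss is Lipschitz. In the plane, one bit still suffices. In space, the minimax regret becomes $\tilde\Theta(\sqrt T+b^{-1/3}T^{2/3})$, and about $\sqrt T$ bits per iteration are needed to match perfect communication.

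\section{Conclusions}
Up to logarithmic factors, the minimax regret of distributed online nonconvex optimization is the sum of $\sqrt T$ and the cumulative error of transmitting one loss function. This holds for every nontrivial convex symmetric class of bounded Lipschitz losses. We also determined the minimax violation for Lipschitz and smooth constraints, and obtained polylogarithmic violation for convex constraints.

For general constraint classes, our upper and lower bounds involve $\cH_+$ and $\cH$, respectively, and need not agree. We have not optimized the logarithmic factors or the dependence on $n$ and $B$. Computationally efficient versions, and adversaries that react to past decisions, are left for future work.

\appendix
\noindent\emph{A. Useful Lemmas}

The first two lemmas collect published results.

\begin{lemma}\label{lem:known}
(i) (\cite{ABCH}) There are absolute constants $c_0,c_1\in(0,1)$ with the following property. Suppose that a class of $[-1,1]$-valued functions on $N$ points has at least $2^H$ members, $H\ge2$, at pairwise supremum distance greater than $1/2$. Then there are $M\ge c_1H/\ln^2(2N)$ points $y_a$ and levels $r_a$ such that, for every $\sigma\in\{\pm1\}^M$, some member $f_\sigma$ satisfies $\sigma_a(f_\sigma(y_a)-r_a)\ge c_0$ for all $a\in[M]$.

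(ii) (Hypercontractivity, \cite[Ch.~9]{OD}) Let $\sigma$ be uniform on $\{\pm1\}^M$, and write $\sigma_S=\prod_{a\in S}\sigma_a$. For $q\ge2$ and real coefficients $w_S$,
\[
\Big(\E\Big|\sum_{S\subseteq[M]}w_S\sigma_S\Big|^q\Big)^{1/q}\le\Big(\sum_{S\subseteq[M]}(q-1)^{|S|}w_S^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:cc}
Consider interactive two-party protocols with shared randomness and error probability at most $1/4$.

(i) (\cite{BJKS}) If the parties hold $\xi,\xi'\in\{0,\dots,m\}^M$, $m\ge2$, then distinguishing $\|\xi-\xi'\|_\infty\le1$ from $\|\xi-\xi'\|_\infty=m$ requires $\Omega(M/m^2)$ bits.

(ii) (\cite{KS,Raz}) If they hold $A_1,A_2\subseteq[M]$, then distinguishing $|A_1\cap A_2|=0$ from $|A_1\cap A_2|=1$ requires $\Omega(M)$ bits.
\end{lemma}

We apply Lemma~\ref{lem:cc} through the following \emph{simulation}. One party runs agent $1$ and the other runs all remaining agents. By exchanging every broadcast word, they execute $\tau$ iterations with at most $nb\tau$ bits. They then use shared randomness to choose $(i,t)$ uniformly in $[n]\times[\tau]$. We call $x_{i,t}$ the \emph{sampled decision}; one of the parties knows it. On infeasible problems, the algorithm is extended arbitrarily, still with $b$-bit words.

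\begin{lemma}\label{lem:search}
Let $M\ge C_0bT$ for a sufficiently large constant $C_0$, let $\tau\le T$, and let $Q_1,\dots,Q_M\subseteq\X$ be disjoint. Suppose that, during the first $\tau$ iterations, the functions of agent $i\in\{1,2\}$ depend only on $A_i\subseteq[M]$ and those of the other agents are fixed. For every algorithm, there are sets with $A_1\cap A_2=\{a^*\}$ for which the sampled decision lies in $Q_{a^*}$ with probability less than $1/8$.
\end{lemma}
\begin{proof}
Otherwise, repeat the simulation $11$ times independently. Each time, the owner of the sampled decision sends the index $a$ of the region containing it, if any, and the parties check whether $a\in A_1\cap A_2$. This protocol never errs on disjoint sets, and it misses a unique common element with probability at most $(7/8)^{11}<1/4$. It uses $\cO(bT+\log M)$ bits, contradicting Lemma~\ref{lem:cc}(ii).
\end{proof}

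\begin{lemma}\label{lem:track}
The descriptions announced up to stage $k$ determine estimates satisfying \eqref{track}.
\end{lemma}
\begin{proof}
The description of $((u-1)2^j,u2^j]$ is complete in stage $k$ if $(u+1)2^j\le k$. Hence all intervals of length $2^j$ up to
\[
t_j=2^j\big[\lfloor k/2^j\rfloor-1\big]_+
\]
are available. We have $t_0=k-1$, $t_j-t_{j+1}\in\{0,2^j,2^{j+1}\}$, and $t_j=0$ when $2^{j+1}>k$. The sets $(t_{j+1},t_j]$ therefore partition the first $k-1$ stages into available intervals, with at most two of each length.

Multiply each decoded average by the length of its interval, add the results, and average over the agents. This defines $\hat F_k$. Rounding contributes an error of at most $K/T\le1$. Since entropy numbers are nonincreasing,
\[
\|\hat F_k-F_k\|_\infty\le1+4\sum_{j:\,2^j\le K}2^j\varepsilon_{b2^j}(\cF)\le1+8\sum_{s=1}^K\varepsilon_{bs}(\cF)\le\Delta_f.
\]
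The argument for $\hat V_k$ is identical.
\end{proof}

\begin{lemma}\label{lem:weights}
Fix functions $\ell_k:\Y\to[-1,1]$ and $z_k:\Y\to[0,1]$, and a point $y\in\Y$ with $z_k(y)=0$ for all $k$. Let $\alpha\le K^{-1/2}$. Suppose that, given the past, $x_k$ has the distribution \eqref{target}, and that epochs are restarted as in Algorithm~1. Let $J$ be the number of restarts, and let $R=\sum_k(\ell_k(x_k)-\ell_k(y))$. Then
\begin{equation}\label{weights}
\E R\le\frac{2q}\alpha,\qquad\E J\le\log_2(3+2K),\qquad\E\sum_{k=1}^K\langle\mu_k,z_k\rangle=\E\sum_{k=1}^Kz_k(x_k)=\cO(\log^2T).
\end{equation}
\end{lemma}
\begin{proof}
Number the epochs $0,\dots,J$. In epoch $j$, the stepsize is $a=2^{-j}\alpha\le1$. Stage $k$ multiplies the total weight in \eqref{target} by
\[
\big\langle\mu_k,e^{-a\ell_k}(1-z_k)\big\rangle\le1-a\langle\mu_k,\ell_k\rangle+a^2-e^{-1}\langle\mu_k,z_k\rangle.
\]
The total weight starts at $N$ and is always at least the weight of $y$. Taking logarithms and summing over the stages of the epoch gives
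\[
a\sum_k\big(\langle\mu_k,\ell_k\rangle-\ell_k(y)\big)+e^{-1}\sum_k\langle\mu_k,z_k\rangle\le\ln N+a^2K\le2q.
\]
Multiply by $2^j$, sum over $j\le J$, and take expectations. The epoch of stage $k$ is determined before $x_k$ is drawn, so the means under $\mu_k$ may be replaced by the values at $x_k$. In each epoch $j<J$, the values $z_k(x_k)$ sum to at least $14q$. Therefore
\[
\alpha\E R+\frac{14q}e\E[2^J-1]\le2q\,\E[2^{J+1}-1]=4q\,\E[2^J-1]+2q.
\]
Since $14/e>5$, we obtain $\alpha\E R+q\,\E[2^J-1]\le2q$, which proves the first bound. Since $R\ge-2K$, it also gives $\E2^J\le3+2K$, and Jensen's inequality proves the second. The third follows from $\sum_kz_k(x_k)\le(14q+1)(J+1)$.
\end{proof}

\noindent\emph{B. Proof of Theorem~\ref{thm1}}

By \eqref{track}, $\|U_k-\hat U_k\|_\infty\le2\alpha\Delta_f+2\gamma\Delta_g\le1$. Thus every acceptance probability lies in $[e^{-2},1]$. The announced sums are multiples of $1/T$ bounded by $T$, so they are transmitted exactly with $\cO(\log T)$ bits each.

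The probability that a trial proposes and accepts $x$ is proportional to $e^{-U_k(x)}$. Hence the first accepted point has distribution $\mu_k$. All trials of a stage fail with probability at most $\exp(-15q/e^2)\le T^{-2}$. The execution can therefore be coupled to one with exact sampling, except on an event of probability at most $1/T$. This changes the expected regret and violation by $\cO(1)$, so we assume exact sampling.

Let $x^*$ attain the minimum in \eqref{reg}, and let $y\in\Y$ be within $T^{-2}$ of it. Then $[g_{i,t}(y)]_+\le T^{-2}<1/T$. After rounding, $v_k(y)=z_k(y)=0$, so Lemma~\ref{lem:weights} applies.

(i) The regret in the play block of stage $k$ is at most $L(\ell_k(x_k)-\ell_k(y)+3/T)$. Summing over both copies and the remaining iterations gives
\[
\E[\Reg]\le4Lq/\alpha+\cO(L)=\cO\big(q\sqrt{LT}+qL\Delta_f\big).
\]

(ii) The violation in that block is at most $nL(v_k(x_k)+1/T)$. Since $0\le\gamma v_k\le1$, we have $v_k\le2z_k/\gamma$. Hence \eqref{weights} gives $\E[\CCV]=\cO(L\Delta_g\log^2T)$.

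Substituting $L=\cO(\log^2T)$ proves both bounds.\hfill$\square$

\medskip
\noindent\emph{C. Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor}}

For the bound of order $\sqrt T$, give every agent the loss $\sigma_tf$, where the $\sigma_t$ are independent uniform signs. Every algorithm has expected loss zero. The expected regret is thus $\frac12(\max f-\min f)\E|\sum_t\sigma_t|$, and $\E|\sum_t\sigma_t|\ge\sqrt{T/2}$ by Khintchine's inequality.

We prove \eqref{lowF} and \eqref{lowH} together, writing $\cF$ for either class. Choose $s\in[T]$ to maximize $s\,\varepsilon_{bs}(\cF)$, and put $\varepsilon=\varepsilon_{bs}(\cF)\le1$. Then
\begin{equation}\label{peak}
\Gamma_T(\cF)\le(1+\ln T)\,s\varepsilon.
\end{equation}
Let $C_1$ be a large constant. If $s\varepsilon<C_1q^5$, the claimed bounds are nonpositive for small $c$, and the zero problem suffices. Otherwise, $s\ge C_1q^5$ and $\varepsilon\ge C_1q^5/T$, which we now assume.

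\emph{Step 1: a scale with large local entropy.} We use the standard comparison of global and local entropy; see \cite{YB}. Write $\|f\|_\Y=\max_{y\in\Y}|f(y)|$, and measure distances in this step by $\|\cdot\|_\Y$. Let $\mathcal N(\delta)$ be the least number of balls of radius $\delta$, centered in $\cF$, that cover $\cF$. For $f,f'\in\cL$ we have $\|f-f'\|_\infty\le\|f-f'\|_\Y+2T^{-2}$, so $\mathcal N(\varepsilon/2)>2^{bs}$. Also, $\mathcal N(\delta)=1$ for $\delta\ge1$.

Let $\cF_\delta=\{f\in\cF:\|f\|_\Y\le\delta\}$, and let $P(\delta)$ be the largest size of a subset of $\cF_\delta$ with pairwise distances greater than $\delta/2$. For $f_0\in\cF$, the map $f\mapsto(f-f_0)/2$ sends the part of $\cF$ within $2\delta$ of $f_0$ into $\cF_\delta$. A maximal subset of that part with pairwise distances greater than $\delta$ therefore has at most $P(\delta)$ elements, and it is a $\delta$-cover of that part. Hence $\mathcal N(\delta)\le\mathcal N(2\delta)P(\delta)$.

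Iterating at most $2q$ times yields some $\delta\in[\varepsilon/2,1)$ with $\log_2P(\delta)\ge bs/(2q)$.

\emph{Step 2: a multilinear family in $\cF$.} Apply Lemma~\ref{lem:known}(i) to $\cF_\delta/\delta$ on $\Y$. We obtain points $y_1,\dots,y_M\in\Y$ with
\begin{equation}\label{Mbig}
M\ge c\,bs/q^3,
\end{equation}
and corresponding functions $f_\sigma\in\cF_\delta$. The function $(f_\sigma-f_{-\sigma})/2$ belongs to $\cF_\delta$. Its value at $y_a$ has sign $\sigma_a$ and magnitude at least $c_0\delta$.

The convex hull of these vectors of values contains $[-c_0\delta,c_0\delta]^M$, because its support function at any $w$ is at least $c_0\delta\|w\|_1$. By convexity, there are thus $h_\sigma\in\cF_\delta$ with $h_\sigma(y_a)=c_0\delta\sigma_a$ for all $a$. For $\zeta\in[-1,1]^M$, define
\[
H[\zeta]=\sum_{\sigma\in\{\pm1\}^M}\Big(\prod_{a=1}^M\frac{1+\sigma_a\zeta_a}2\Big)h_\sigma=\sum_{S\subseteq[M]}\zeta_S\,\hat h_S,
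\]
where $\zeta_S=\prod_{a\in S}\zeta_a$ and $\hat h_S=2^{-M}\sum_\sigma\sigma_Sh_\sigma$. Then $H[\zeta]\in\cF$ and $H[\zeta](y_a)=c_0\delta\zeta_a$. By Parseval's identity,
\begin{equation}\label{parseval}
\sum_S\hat h_S(y)^2\le\delta^2\qquad\text{for every }y\in\Y.
\end{equation}

\emph{Step 3: simultaneous cancellation.} Put
\[
\rho=\frac1{2\sqrt q},\qquad\theta=c_0\rho\delta,\qquad m=\Big\lceil\frac{12}{c_0\rho}\Big\rceil.
\]
Then $m^2=\cO(q)$, and $20/T\le\theta\le1$ when $C_1$ is large. Given inputs $\xi,\xi'$ as in Lemma~\ref{lem:cc}(i), let $\zeta_a=2\xi_a/m-1$ and $\zeta'_a=2\xi'_a/m-1$. Using shared uniform signs $\sigma$, the two parties respectively form
\[
h=H[(\rho\sigma_a\zeta_a)_a],\qquad h'=H[(\rho\sigma_a\zeta'_a)_a].
\]
Their difference is
\[
\psi=h-h'=\sum_S\rho^{|S|}(\zeta_S-\zeta'_S)\,\sigma_S\,\hat h_S.
\]

Suppose that the inputs are \emph{close}, that is, $\|\xi-\xi'\|_\infty\le1$. Then $|\zeta_S-\zeta'_S|\le2|S|/m$. By Lemma~\ref{lem:known}(ii) and \eqref{parseval},
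\[
\big(\E|\psi(y)|^q\big)^{1/q}\le\delta\max_{k\ge0}\frac{2k\,2^{-k}}m=\frac\delta m\qquad(y\in\Y),
\]
where $k$ ranges over the integers. Markov's inequality and a union bound show that, with probability at least $1-N3^{-q}\ge3/4$,
\begin{equation}\label{close}
\|\psi\|_\Y\le3\delta/m\le\theta/4.
\end{equation}

Suppose instead that the inputs are \emph{far}, so that $\{\xi_a,\xi'_a\}=\{0,m\}$ for some $a$. Then, for every $\sigma$, one of the signs $\iota\in\{\pm1\}$ satisfies
\begin{equation}\label{far}
\iota h(y_a)=-\iota h'(y_a)=-\theta.
\end{equation}

\emph{Step 4: the reduction.} Let $\tau=\lfloor c_2s/q^4\rfloor$ for a small constant $c_2$. For each sign $\iota$, define a problem as follows. For part (i), use the losses
\[
f_{1,t}=\iota h,\qquad f_{2,t}=-\iota h'\qquad(t\le\tau).
\]
For part (ii), use the constraints
\[
g_{1,t}=(\theta+\iota h)/2,\qquad g_{2,t}=(\theta-\iota h')/2\qquad(t\le\tau).
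\]
All other functions are zero. The hypotheses of the theorem ensure that these functions belong to the given class.

Assume, for a contradiction, that the algorithm has expected regret at most $\tau\theta/(4n)$ on all problems in part (i), or expected violation at most $\tau\theta/16$ on all feasible problems in part (ii). Consider far inputs and the sign in \eqref{far}. We claim that the sampled decision $x$ satisfies $\iota\psi(x)\le-\theta$ with probability at least $3/4$.

In part (i), $\min\iota\psi\le-2\theta$ and $\E[\iota\psi(x)-\min\iota\psi]\le\theta/4$, so Markov's inequality proves the claim. In part (ii), $y_a$ is feasible. With probability at least $3/4$, both constraint values at $x$ are at most $\theta/4$. Their sum is $\theta+\iota\psi(x)/2$, which again proves the claim.

The parties now run the simulation for both signs. In each run, the owner of $x$ sends a nearest grid point $y$, and they exchange $h(y)$ and $h'(y)$ to accuracy $\theta/20$. They answer ``far'' if either estimate of $|\psi(y)|$ exceeds $\theta/2$. By \eqref{close}, the claim, and $|\psi(y)-\psi(x)|\le2T^{-2}\le\theta/10$, the error probability is at most $1/4$. Lemma~\ref{lem:cc}(i) and \eqref{Mbig} imply
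\[
2nb\tau+\cO(q)\ge cM/m^2\ge c\,bs/q^4.
\]
Since $s\ge C_1q^5$, this is false if $c_2$ is chosen small and then $C_1$ large.

Hence some problem has expected regret, or expected violation, at least $c\tau\theta\ge c\,s\varepsilon/q^{9/2}$. Together with \eqref{peak}, this proves Theorem~\ref{thm2}.\hfill$\square$

\emph{Proof of Corollary~\ref{cor}.} The entropy estimate of \cite{KT} gives $\Gamma_T(\cC^\nu)=\Theta(T(bT)^{-\nu/p})$ for $p>\nu$, and $\Gamma_T(\cC^\nu)=\cO(\log T)$ otherwise. Clearly $\cC^1_+\subseteq\cC^1$. For $g\in\cC^2$, the function
\[
[g(x)]_++\|x\|^2/2=\max\{g(x)+\|x\|^2/2,\ \|x\|^2/2\}
\]
is convex, and so is any convex combination of such functions. Uniformly bounded and uniformly Lipschitz convex functions on the cube have entropy numbers $\cO(k^{-2/p})$ \cite{Bron}. Hence $\varepsilon_k(\cC^2_+)=\cO(k^{-2/p})$.

Theorems~\ref{thm1} and~\ref{thm2} now give all the bounds except the constant lower bound on the violation. For that bound, let $x^{(1)}$ denote the first coordinate, and impose either $x^{(1)}\le0$ or $1-x^{(1)}\le0$, with equal probability. The first decision then has expected violation at least $1/2$.\hfill$\square$

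\medskip
\noindent\emph{D. Proof of Theorem~\ref{thm3}}

Fix one copy, and let $x^*$ and $y$ be as in Appendix~B. Let $\mathbb K_k$ be the set of $x\in\X$ such that $g_{i,t}(x)\le1/T$ for all $i$ and all $t$ in the play blocks of stages before $k$. These sets are compact, convex, and nested, and they contain $y$. Let $d_k(u)$ be the distance from $u$ to $\mathbb K_k$, and put $\delta=(\sqrt p+1)/T$.

If $x\in\mathbb K_k$, the relevant constraints are at most $1/T-1/T^2$ at $(1-1/T)x+x^*/T$. A nearest grid point to this point is therefore in $\mathbb K_k$. Thus
\begin{equation}\label{dense}
\text{every point of $\mathbb K_k$ is within $\delta$ of $\mathbb K_k\cap\Y$.}
\end{equation}

\emph{Search.} Every finite nonempty $S\subset\mathbb R^p$ has a centerpoint $w$ in its convex hull: each closed halfspace containing $w$ contains at least $|S|/(p+1)$ points of $S$. Also, halfspaces cut out at most $(N+1)^{p+1}$ different subsets of $\Y$. See \cite{Mat} for both facts, and \cite{BKMS} for a related use of halfspace cuts in communication protocols.

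Given a commonly known center $u$ and radius $r$, the routine $\mathrm{Search}(u,r,k)$ starts with $S=\{x\in\Y:\|x-u\|\le r\}$ and repeats the following steps.
\begin{enumerate}
\item If $S$ is empty, report failure. Otherwise choose a centerpoint $w$ of $S$. If $w\in\mathbb K_k$, return $w$.
\item Among the constraints defining $\mathbb K_k$, find the lexicographically first pair $(t,i)$ with $g_{i,t}(w)>1/T$.
\item Agent $i$ chooses a closed halfspace that contains $w$ and is disjoint from $\{x\in\X:g_{i,t}(x)\le1/T\}$. It announces the intersection of this halfspace with $\Y$, which is removed from $S$.
\end{enumerate}
The centerpoint is a fixed function of $S$, and the halfspace is a fixed function of $(w,g_{i,t})$. To carry out the first two steps, each agent announces its earliest violated constraint, if any. There are $\cO(\log T)$ repetitions, each using $\cO(\log T)$ bits.

No point of $\mathbb K_k\cap\Y$ is ever removed. Hence failure implies that the ball contains no such point, and then $d_k(u)>r-\delta$ by \eqref{dense}. Success implies $d_k(u)\le r$.

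\emph{Repair.} For $x\in\Y$, run $\mathrm{Search}(x,2^j/T,k)$ for $j=0,1,\dots$ until it returns a point, denoted by $w_k(x)\in\mathbb K_k$. This tests $\cO(\log^2T)$ centerpoints, all within $2(d_k(x)+\delta)$ of $x$. Let $\Lambda_k(x)$ be the length of the polygonal path through them, in the order tested. Then
\begin{equation}\label{path}
\Lambda_k(x)\le C(d_k(x)+\delta)\log^2T.
\end{equation}
A point outside $\mathbb K_k$ has the same first violated constraint in the runs for $k$ and $k+1$. Consequently, the list of points tested for $k$ is an initial segment of the list for $k+1$. It follows that $\|w_{k+1}(x)-w_k(x)\|\le\Lambda_{k+1}(x)-\Lambda_k(x)$. For $t$ in the play block of stage $k$, we obtain
\begin{equation}\label{move}
[g_{i,t}(w_k(x))]_+\le1/T+\Lambda_{k+1}(x)-\Lambda_k(x).
\end{equation}
Bounding violation by movement through nested feasible sets is an idea also used in \cite{VS}.

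\emph{Probes.} After the play block of stage $k$, agent $1$ draws $b$ independent uniform points in $[-3,4]^p$. For each such point $u$, it announces an approximation $\tilde u$ with $\|\tilde u-u\|\le\delta$. Bisection with $\mathrm{Search}(\tilde u,\cdot,k+1)$ finds radii $r\le r'\le r+\delta$ such that the search succeeds at $r'$, and either fails at $r$ or $r=0$. Bisection preserves these endpoint conditions whether or not the outcomes are monotone in the radius.

The probe \emph{rejects} all grid points at distance less than $r$ from $\tilde u$. It never rejects $y$. Since $r\ge d_{k+1}(u)-2\delta$, it rejects every $x\in\Y$ with $\|x-u\|<d_{k+1}(u)-3\delta$. The $b$ probes run in parallel, one on each bit position of the broadcast word.

\emph{The algorithm.} Put $W=1+\Psi_T$, and modify Algorithm~1 as follows.
\begin{enumerate}
\item Let $z_k$ be the indicator of the set rejected by the probes that follow stage $k$. These probes are run at the start of the next preparation block. The function $z_K$ is used only in the analysis.
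\item Sample from \eqref{target} as before, with $\gamma=0$ in $U_k$ and $\hat U_k$. Restrict the proposals to the commonly known set of points not rejected in the current epoch.
\item Play $w_k(x_k)$ in place of $x_k$, and use $1/\alpha=\max\{\sqrt K,4\Delta_f,W\}$.
\end{enumerate}
A block length $L=\cO(\log^3T)$ suffices. As in Appendix~B, we may assume exact sampling. The functions $z_k$ depend only on the constraints and the probes, so Lemma~\ref{lem:weights} applies after conditioning on all probes.

\emph{Distance to feasibility.} We use the geometry behind Dudley's approximation of convex bodies \cite{Dudley}. Let $x\in\Y$ with $d=d_{k+1}(x)\ge12\delta$, and note that $d\le\sqrt p$. Let $\omega$ be the unit vector pointing from the projection of $x$ onto $\mathbb K_{k+1}$ toward $x$. Consider the points
\[
u=x+s\omega+v,\qquad1\le s\le2,\quad v\perp\omega,\quad\|v\|^2\le d/\sqrt p.
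\]
They lie in $[-3,4]^p$ and fill a volume of at least $c\,d^{(p-1)/2}$. The supporting halfspace at the projection gives $d_{k+1}(u)\ge s+d$, whereas $\|x-u\|\le s+d/2$. Each such probe therefore rejects $x$, and
\[
\E z_k(x)\ge c\min\{1,b\,d^{(p-1)/2}\}.
\]
For $p\le3$, the right-hand side is at least $cd$. For $p>3$ and $d\ge\Psi_T/T$, we have $b\,d^{(p-1)/2}\ge d/\Psi_T$. Thus, in all cases,
\[
d_{k+1}(x)\le CW\big(1/T+\E z_k(x)\big)\qquad(x\in\Y).
\]
Since $z_k$ is independent of $\mu_k$, \eqref{weights} gives
\begin{equation}\label{dist}
\E\sum_{k=1}^K\langle\mu_k,d_{k+1}+\delta\rangle=\tO(W).
\end{equation}

(i) The repair increases the loss by at most $2(d_{k+1}(x_k)+\delta)$ per iteration. By \eqref{weights} and \eqref{dist}, the expected regret is $\tO(1/\alpha+W)$, as required.

(ii) The functions $\Lambda_k$ are deterministic and bounded by some $\bar\Lambda=\cO(\log^2T)$. If stages $k$ and $k+1$ belong to the same epoch, then \eqref{target} gives $\mu_{k+1}\ge e^{-2\alpha}(1-z_k)\mu_k$, and hence $\mu_k-\mu_{k+1}\le(2\alpha+z_k)\mu_k$. Summation by parts yields
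\begin{align*}
\sum_{k=1}^K\langle\mu_k,\Lambda_{k+1}-\Lambda_k\rangle
&\le\bar\Lambda+\sum_{k=1}^{K-1}\langle\mu_k-\mu_{k+1},\Lambda_{k+1}\rangle\\
&\le\bar\Lambda\Big(1+J+\sum_{k=1}^K\langle\mu_k,z_k\rangle\Big)+2\alpha\sum_{k=1}^K\langle\mu_k,\Lambda_{k+1}\rangle.
\end{align*}
By \eqref{weights}, \eqref{path}, and \eqref{dist}, the expectation of this expression is $\tO(1+\alpha W)=\tO(1)$. Finally, \eqref{move} gives $\E[\CCV]=\tO(L)=\tO(1)$.\hfill$\square$

\medskip
\noindent\emph{E. Proof of Theorem~\ref{thm4}}

Let $M=\lceil C_0bT\rceil$. In each construction, we choose the sets with $A_1\cap A_2=\{a^*\}$ given by Lemma~\ref{lem:search}.

For parts (i) and (ii), take disjoint open cubes $Q_1,\dots,Q_M\subset[0,1/4]^p$ of side $cM^{-1/p}$, with centers $o_a$. Put $\lambda=1/(3p)$. Rescaling a fixed smooth bump gives functions $\varphi_a$ supported in $Q_a$ such that
\[
0\le\varphi_a\le\varphi_a(o_a)=\eta,\qquad\|\nabla^2\varphi_a\|\le\lambda,\qquad\eta=cM^{-2/p}\le\lambda/8.
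\]
Let $\phi_i=\sum_{a\in A_i}\varphi_a$ for $i=1,2$, and $\phi_i=0$ for $i>2$.

(i) Let $\tau=\lfloor T/2\rfloor$ and $x^*=o_{a^*}$. Define
\[
f_{i,t}(x)=\begin{cases}-\phi_i(x),&t\le\tau,\\ \phi_i(x)+\lambda\|x-x^*\|^2,&\tau<t\le2\tau,\\ 0,&t>2\tau.\end{cases}
\]
These functions belong to $\cC^2$, and $\sum_tf_t(x)=\tau\lambda\|x-x^*\|^2$. Lemma~\ref{lem:search} is applied to the first $\tau$ iterations only.

Write $f=-(\phi_1+\phi_2)/n$. During these iterations, the instantaneous regret $f(x)-f(x^*)$ is nonnegative, and it is at least $\eta/n$ outside $Q_{a^*}$. The expected regret accumulated is therefore at least $7\tau\eta/(8n)$. Moreover,
\[
f(x)-f(x^*)\le\frac2n\big(\eta-\varphi_{a^*}(x)\big)\le\lambda\|x-x^*\|^2,
\]
so the instantaneous regret is also nonnegative afterwards. This proves (i).

(ii) Give every agent the loss $x^{(1)}$. For $i=1,2$, use the constraint
\[
g_i(x)=\eta-\phi_i(x)-\lambda[x^{(1)}-1/2]_+^2,
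\]
and give the other agents the constraint $-1$. These functions belong to $\cC^2$, and Slater's condition holds with margin $\lambda/8$ wherever $x^{(1)}=1$. The point $o_{a^*}$ is feasible and has loss at most $1/4$.

Apply Lemma~\ref{lem:search} with $\tau=T$, and suppose that $\E[\Reg]\le T/8$. The sampled decision then has $\E x^{(1)}\le3/8$, so $x^{(1)}\le1/2$ with probability at least $1/4$. With probability at least $1/8$, it both satisfies this inequality and lies outside $Q_{a^*}$. At such a point, $g_1$ or $g_2$ equals $\eta$. Hence $\E[\CCV]\ge T\eta/8$.

(iii) Move the origin to the center of the cube. Choose unit vectors $u_1,\dots,u_M$ at pairwise angles greater than $2\vartheta$, where $\vartheta=cM^{-1/(p-1)}\le\pi/4$. Let $Q_a$ consist of the nonzero points of $\X$ at angle at most $\vartheta$ from $u_a$. Put $r=1/2$ and $r'=r\cos\vartheta$.

For $i=1,2$, let $D_i$ be the convex hull of the ball of radius $r'$ and the points $ru_a$, $a\in A_i$, and let
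\[
g_i(x)=\frac1p\max_{\|u\|=1}\Big(\langle u,x\rangle-\max_{w\in D_i}\langle u,w\rangle\Big).
\]
The other agents have the constraint $-1$, and every agent has the loss $-\|x\|^2/p$. All these functions belong to $\cL$. The constraints are convex and are at most $-r'/p$ at the origin. The feasible set is $D_1\cap D_2$, and $ru_{a^*}$ is optimal.

Let $G(x)$ be the norm of the positive part of the constraint vector. We always have $G(x)\ge[\|x\|-r]_+/p$. If $x\neq0$ lies outside $Q_{a^*}$, then one of $D_1,D_2$ has support value $r'$ in the direction of $x$. Hence $G(x)\ge[\|x\|-r']_+/p$ outside $Q_{a^*}$. For $s\in\{r,r'\}$ and $x\in\X$, we also have $\|x\|^2\le s^2+\sqrt p\,[\|x\|-s]_+$. Therefore
\[
\frac{r^2-\|x\|^2}p+\sqrt p\,G(x)\ge\begin{cases}0,&x\in Q_{a^*},\\ (r^2\sin^2\vartheta)/p,&x\notin Q_{a^*}.\end{cases}
\]
Lemma~\ref{lem:search} with $\tau=T$ now gives $\E[\Reg+\sqrt p\,\CCV]\ge cT\vartheta^2\ge c\Psi_T$.\hfill$\square$

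\end{document}
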